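# Data Valuation using Diagonal Blocks of the NTK: A Sharp Worst-Case Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The training-free data valuation method DAVINZ scores a dataset through the quadratic form $\boldsymbol y^\top\boldsymbol\Theta^{-1}\boldsymbol y$ of its *neural tangent kernel* (NTK) matrix. To fit into memory, it splits the $m$ samples into $b$ batches and keeps only the diagonal blocks of $\boldsymbol\Theta$. We ask how wrong this can be. For smooth kernels, the error is unbounded. For the NTK of a fully connected ReLU network, we prove that averaging over random batchings overestimates the form by a factor of at most $b$ and underestimates it by a factor of at most $O(b+\sqrt{\log m})$. The constant does not depend on the labels, input dimension, depth, ridge parameter or condition number. The inputs are arbitrary distinct unit vectors, with nonnegative inner products if the depth is two. Both factors of $b$ are attained at every depth, and the term $\sqrt{\log m}$ is attained at depth two. For $b\ge\sqrt{\log m}$, we also determine the number of random batchings needed, up to a constant.

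## 1. Introduction

Data markets and collaborative learning need to compare many datasets, and training a network on each one is too expensive. Wu et al. (2022) avoid training by scoring a dataset $S$ of size $m$ with
$$\nu(S)=-\kappa\sqrt{\widehat{\boldsymbol y}^\top\boldsymbol\Theta_0^{-1}\widehat{\boldsymbol y}/m}-d_{\mathcal H}(T,S).\tag{1}$$
Here $\boldsymbol\Theta_0$ is the NTK matrix at initialization, $\widehat{\boldsymbol y}$ is the vector of initial residuals, and $d_{\mathcal H}$ is a discrepancy from the validation set $T$. The first term derives from the complexity measure of Arora et al. (2019b).

For large networks, however, (1) is not what is computed. Appendix B of Wu et al. (2022) replaces $\boldsymbol\Theta_0$ with its diagonal blocks, optionally averaging over random permutations of the samples. Their VGG13 and ResNet18 experiments use 100 blocks, which discards 99% of the matrix before inverting it. The support for this step is empirical. An inverse is governed by near-dependencies among samples, and a dependency involving many samples is invisible in every block. It is therefore unclear whether the blocks determine (1) within any finite factor.

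We show that they do for ReLU networks, and we find the factor (Sec. 4.1). The proof compares $\boldsymbol\Theta^{-1}$ with a sum of two-sample terms (Sec. 4.2). The comparison loses only a constant on each pair, and only $\sqrt{\log m}$ on all pairs through one sample together. We then translate the guarantee to the score and to block Gauss–Seidel (Sec. 4.3). Finally, we prove that the factors of $b$, the permutations, the logarithmic term and the non-smoothness of the kernel are each necessary (Sec. 5).

## 2. Related Work

**Random principal blocks.** The worst expected ratio of a block's quadratic form to the full one governs the convergence of randomized block Gauss–Seidel (Gower & Richtárik, 2015). The closest earlier result that we know is the bound of Qu et al. (2016) for uniform blocks, stated as Eq. (5) by Tu et al. (2017). In our setting it gives an underestimation factor of order $\max_i\Theta_{ii}/\lambda_{\min}(\boldsymbol\Theta)$, which diverges as two inputs approach each other. Tu et al. also show that a fixed partition can be arbitrarily worse than random blocks. Later analyses use a Hadamard transform and a tail condition number (Dereziński & Yang, 2024), or leverage-score sampling and a small effective dimension (Rathore et al., 2024). Our bound is for uniform blocks and contains no spectral parameter.

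**The ReLU NTK as a rough kernel.** On the sphere, ReLU NTKs have essentially the function space of the Laplace kernel (Geifman et al., 2020; Bietti & Bach, 2021; Chen & Xu, 2021). In fixed dimension, Rakhlin & Zhai (2019) bound the norm of the Laplace interpolant through nearest-neighbor distances. We use the same roughness, but need constants free of dimension and depth.

**Random partitions.** Extending a function by averaging over random partitions of unity is an idea of Lee & Naor (2005). Our partition is a max-stable tessellation (Brown & Resnick, 1977; Dombry & Kabluchko, 2018), softened by sparsemax (Martins & Astudillo, 2016). The example in Sec. 5.2 is inspired by Lévy's observation that Brownian motion indexed by a Hilbert space is determined by its values on a ball (see McKean, 1963).

## 3. Backgrounds and Notations

Throughout, $c,C>0$ denote absolute constants that may change between lines. We write $\preceq$ for the Loewner order, $\circ$ for the entrywise product of matrices or vectors, $|\cdot|$ for the Euclidean norm, and $\Lambda\triangleq\sqrt{\log m}$.

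### 3.1. Neural Tangent Kernel

Let $\varphi_0(t)=\frac12+\frac1\pi\arcsin t$ and $\varphi_1(t)=\int_{-1}^t\varphi_0$. Let $\Sigma_1(t)=t$ and $\Sigma_{q+1}(t)=\varphi_1(\Sigma_q(t))$. Up to a positive factor, the infinite-width NTK of a bias-free $L$-layer ReLU network on unit inputs is $k_L(\boldsymbol x^\top\boldsymbol x')$, where (Jacot et al., 2018; Arora et al., 2019a)
$$k_L(t)=\frac1L\sum_{h=1}^{L}\Sigma_h(t)\prod_{q=h}^{L-1}\varphi_0(\Sigma_q(t)).\tag{2}$$

**Assumption 1.** *The depth is $L\ge2$, and $\boldsymbol x_1,\dots,\boldsymbol x_m$ are distinct unit vectors of any dimension. If $L=2$, then also $\boldsymbol x_i^\top\boldsymbol x_j\ge0$ for all $i,j$.*

The last condition holds for images with nonnegative pixels. Some such condition is needed, since three antipodal pairs in a plane make the two-layer matrix singular.

For a ridge $\zeta\ge0$, define
$$\boldsymbol\Theta\triangleq\big(k_L(\boldsymbol x_i^\top\boldsymbol x_j)\big)_{ij}+\zeta\mathbf I,\qquad Q(\boldsymbol y)\triangleq\boldsymbol y^\top\boldsymbol\Theta^{-1}\boldsymbol y=\sup_{\boldsymbol a\ne0}\frac{(\boldsymbol a^\top\boldsymbol y)^2}{\boldsymbol a^\top\boldsymbol\Theta\boldsymbol a}.\tag{3}$$
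Theorem 2 will show that $\boldsymbol\Theta$ is invertible.

### 3.2. Diagonal Block Approximation

Let $m=bl$ with $b,l\ge2$. A uniformly random permutation splits the samples into $b$ blocks $B_1,\dots,B_b$ of size $l$. Keeping only the diagonal blocks of $\boldsymbol\Theta$ replaces $Q$ with
$$\widehat Q(\boldsymbol y)\triangleq\sum_{j=1}^bQ_{B_j}(\boldsymbol y),\qquad Q_B(\boldsymbol y)\triangleq\boldsymbol y_B^\top\boldsymbol\Theta_{BB}^{-1}\boldsymbol y_B .$$
Let $\widehat Q_R$ be the average of $\widehat Q$ over $R$ independent permutations.

## 4. Data Valuation with Diagonal Blocks

### 4.1. Condition-Free Approximation Bound

**Theorem 1 (Diagonal Block Approximation).** *Under Assumption 1, for every $\zeta\ge0$ and $\boldsymbol y\in\mathbb R^m$,*
$$\frac{c}{b+\sqrt{\log m}}\,Q(\boldsymbol y)\le\mathbb E\,\widehat Q(\boldsymbol y)\le b\,Q(\boldsymbol y).$$
*If $R\ge C(b+\sqrt{\log m})\log(1/\delta)$, then the same two bounds hold for $\widehat Q_R(\boldsymbol y)$ with probability at least $1-\delta$.*

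The proof is in Appendix A.1. The only randomness is in the permutations, so the dataset may be chosen by an adversarial contributor. The theorem applies even to blocks of size two.

### 4.2. Comparison with Two-Sample Terms

Let $\theta_{ij}$ be the angle between $\boldsymbol x_i$ and $\boldsymbol x_j$, and let $d_{ij}\triangleq\min(1,L\theta_{ij})+\zeta$.

**Theorem 2 (Two-Sample Comparison).** *Under Assumption 1, $\boldsymbol\Theta$ is positive definite. There are symmetric weights $0\le w_{ij}\le C/d_{ij}$ such that for all $\boldsymbol z\in\mathbb R^m$,*
$$Q(\boldsymbol z)\le C\Big(\frac{\Lambda|\boldsymbol z|^2}{1+\zeta}+\sum_{i<j}w_{ij}(z_i-z_j)^2\Big),\tag{4}$$
$$w_{ij}(z_i-z_j)^2\le C\,Q(\boldsymbol z)\quad\text{for all }i\neq j,\tag{5}$$
$$\sum_{j\ne i}w_{ij}(z_i-z_j)^2\le C\Lambda\,Q(\boldsymbol z)\quad\text{for all }i.\tag{6}$$

The proof is in Appendix A.2. The last two inequalities account for the two terms in Theorem 1. A random block contains a given pair with probability about $b^{-2}$, and (5) loses a constant per pair. It contains a given sample with probability $b^{-1}$, and (6) loses $\Lambda$ per sample. We show that one block therefore captures an expected fraction $c/(b^2+b\Lambda)$ of $Q$.

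### 4.3. Consequences

**The score.** With $\widehat Q_R$ in place of $Q$, and with probability at least $1-\delta$, the first term of (1) is multiplied by a number between $c(b+\Lambda)^{-1/2}$ and $b^{1/2}$. In particular, $C(b+\Lambda)\widehat Q_R$ is an upper bound on $Q$ that can be computed from the blocks alone.

**Finite width and input norms.** For a fixed dataset, the suitably scaled matrix $\boldsymbol\Theta_0$ converges in probability to its infinite-width limit (Arora et al., 2019a). Once the two are within a factor of 2 in the Loewner order, so are all their principal blocks. Theorem 1 then holds for $\boldsymbol\Theta_0$ and $\widehat{\boldsymbol y}$ with other absolute constants. The required width depends on the dataset. For $\zeta=0$, the inputs may also be rescaled by positive numbers, since this only conjugates $\boldsymbol\Theta$ by a diagonal matrix.

**Block Gauss–Seidel.** A step on a block $B$ with residual $\boldsymbol r$ lowers the squared $\boldsymbol\Theta$-norm of the error from $Q(\boldsymbol r)$ to $Q(\boldsymbol r)-Q_B(\boldsymbol r)$. With uniform blocks, each step therefore contracts it in expectation by $1-c/(b^2+b\Lambda)$, whatever the condition number.

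## 5. Sharpness of the Bound

In this section $\zeta=0$ and the labels lie in $\{0,1\}$.

### 5.1. Necessity of the Factors of $b$ and of Permutations

**Proposition 1.** *Fix $L,b,l\ge2$ and $\epsilon>0$. Each of the following holds for some dataset satisfying Assumption 1.*

*(i) $\widehat Q\ge(b-\epsilon)Q$ for every permutation.*

*(ii) $\mathbb E\widehat Q\le Q/b$, and for every $R$, $\widehat Q_R\le\epsilon Q$ with probability at least $e^{-2R/b}$.*

The proof is in Appendix A.3. By (ii), any finite-factor guarantee with confidence $1-\delta$ needs $R\ge\frac b2\log(1/\delta)$. Hence for $b\ge\sqrt{\log m}$, both factors and the number of permutations in Theorem 1 are optimal up to constants at every depth. This range includes the choice $b=100$, $m\approx10^4$ of Wu et al. (2022). They found little benefit from permutations on their regression benchmark, and (ii) shows that this does not extend to all datasets.

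### 5.2. Necessity of the Logarithmic Term

**Proposition 2.** *Let $L=2$. For all $b,l\ge2$, some dataset satisfying Assumption 1 has $Q>0$ and $\mathbb E\widehat Q\le CQ/\sqrt{\log m}$.*

The proof is in Appendix A.4. Together with Theorem 1 and Proposition 1, it settles the two-layer case for every $b$:
$$\sup_{\text{datasets}}\ \frac{Q}{\mathbb E\widehat Q}\ \asymp\ b+\sqrt{\log m}.$$

### 5.3. Necessity of a Non-Smooth Kernel

**Proposition 3.** *Replace $k_L$ with $k(t)=\sum_na_nt^n$, where $a_n\ge0$, $a_1>0$ and $k'(1)<\infty$, and define $Q\in[0,\infty]$ by the supremum in (3). For all $b,l\ge2$ and $\epsilon>0$, some dataset of distinct unit inputs with nonnegative inner products has $Q>0$ and $\widehat Q\le\epsilon Q$ for every permutation.*

The proof is in Appendix A.5. The proposition covers the Gaussian kernel and the NTK of an erf network. For these kernels, no number of permutations helps.

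## 6. Conclusion & Discussion

Randomly permuted diagonal blocks of a ReLU NTK determine the complexity term of DAVINZ within a factor that depends only on $b$ and $m$. We have found this factor up to constants for two layers, and for every depth when $b\ge\sqrt{\log m}$. We have not determined it when $L\ge3$ and $b$ is much smaller than $\sqrt{\log m}$. The results are worst-case statements with unoptimized constants. They concern fully connected networks, as does the theory of Wu et al. (2022), and do not cover the convolutional models in their experiments.

## A. Proofs

### A.1. Proof of Theorem 1

Restricting the supremum in (3) to vectors supported on $B$ gives $Q_B\le Q$. Hence $\widehat Q\le bQ$ for every permutation. The lower bounds follow from the next lemma, which uses Theorem 2.

**Lemma A.1.** *If an event $G$ depends only on the permutation and $\Pr(G^c)\le1/(4b)$, then $Q(\boldsymbol y)\le C(b+\Lambda)\,\mathbb E[\widehat Q(\boldsymbol y)\mathbb 1_G]$.*

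*Proof.* Let $B$ be a uniformly chosen block of the random partition, so that $B$ is a uniform $l$-subset. Let $\xi_i=\mathbb 1\{i\in B\}$, $p_j=\binom lj/\binom mj$ and $\bar\xi_i=\xi_i-p_1$. Then $p_1=1/b$ and $p_2\ge1/(2b^2)$. We use the Hoeffding decomposition
$$\xi_i\xi_j=p_2+\alpha(\bar\xi_i+\bar\xi_j)+\eta_{ij}\quad(i\ne j),\qquad\alpha\triangleq\frac{l-1}{m-2}\le\frac1b,\tag{7}$$
which defines $\eta_{ij}$. We claim that
$$\mathbb E\,\bar{\boldsymbol\xi}\bar{\boldsymbol\xi}^\top\preceq p_1\mathbf I,\qquad\mathbb E\,\boldsymbol\eta\boldsymbol\eta^\top\preceq p_2\mathbf I.\tag{8}$$
The first matrix is $(p_1-p_2)\mathbf I+(p_2-p_1^2)\mathbf 1\mathbf 1^\top$, and $p_2\le p_1^2$.

For the second, let $\mathbf N$ be the incidence matrix of samples and unordered pairs. Since $\sum_i\xi_i=l$, we have $\sum_{j\ne i}\eta_{ij}=(l-1)\bar\xi_i-\alpha(m-2)\bar\xi_i=0$. The other terms on the right of (7) lie in the range of $\mathbf N^\top$. So $\boldsymbol\eta$ is the orthogonal projection of $(\xi_i\xi_j)_{i<j}$ onto $\ker\mathbf N$. The second-moment matrix of $(\xi_i\xi_j)_{i<j}$ is
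$$p_4\mathbf 1\mathbf 1^\top+(p_3-p_4)\mathbf N^\top\mathbf N+(p_2-2p_3+p_4)\mathbf I .$$
On $\ker\mathbf N$ it acts as the scalar $p_2-2p_3+p_4\le p_2$. This proves (8).

The vector $\boldsymbol f^B=\boldsymbol\Theta_{\cdot B}\boldsymbol\Theta_{BB}^{-1}\boldsymbol y_B$ agrees with $\boldsymbol y$ on $B$ and satisfies $Q(\boldsymbol f^B)=Q_B(\boldsymbol y)$. Define
$$\boldsymbol g=\mathbb E[\boldsymbol f^B\mid G],\qquad\boldsymbol z=\boldsymbol y-\boldsymbol g,\qquad\boldsymbol F=(\boldsymbol f^B-\boldsymbol g)\mathbb 1_G,\qquad V=\mathbb E[Q_B\mathbb 1_G]=\tfrac1b\mathbb E[\widehat Q\mathbb 1_G].$$
Then $\mathbb E\boldsymbol F=0$, $\mathbb EQ(\boldsymbol F)\le V$ and $Q(\boldsymbol g)\le2V$. Put $\boldsymbol h^i=\mathbb E[\bar\xi_i\boldsymbol F]$ and $\boldsymbol h^{ij}=\mathbb E[\eta_{ij}\boldsymbol F]$. Applying Bessel's inequality with (8) to each coordinate of $\boldsymbol\Theta^{-1/2}\boldsymbol F$ gives
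$$\sum_iQ(\boldsymbol h^i)\le p_1V,\qquad\sum_{i<j}Q(\boldsymbol h^{ij})\le p_2V.\tag{9}$$

On the event $G\cap\{i\in B\}$ we have $F_i=z_i$. Writing $D_{ij}\boldsymbol v=v_i-v_j$, we obtain from (7) that
$$\Pr(G,\,i\in B)\,z_i=h^i_i,\qquad\Pr(G,\,i,j\in B)\,D_{ij}\boldsymbol z=D_{ij}(\alpha\boldsymbol h^i+\alpha\boldsymbol h^j+\boldsymbol h^{ij}).$$
The first probability is $\Pr(G)/b\ge p_1/2$. The second is at least $p_2-\Pr(G^c)/b\ge p_2/2$.

By (3), $v_i^2\le(1+\zeta)Q(\boldsymbol v)$ for every $\boldsymbol v$. So (9) gives $|\boldsymbol z|^2/(1+\zeta)\le4bV$. Next apply (6) to each $\boldsymbol h^i$ and (5) to each $\boldsymbol h^{ij}$, and use (9):
$$\sum_{i<j}w_{ij}(D_{ij}\boldsymbol z)^2\le\frac{C}{p_2^2}\big(\alpha^2\Lambda p_1+p_2\big)V\le C(b\Lambda+b^2)V.$$
By (4), $Q(\boldsymbol y)\le2Q(\boldsymbol g)+2Q(\boldsymbol z)\le Cb(b+\Lambda)V$. ∎

Assume $\boldsymbol y\ne0$, and let $Y=\min(\widehat Q/Q,1)$. If $\Pr(\widehat Q>Q)>1/(4b)$, then $\mathbb EY\ge1/(4b)$. Otherwise, Lemma A.1 applies with $G=\{\widehat Q\le Q\}$. In both cases $\mathbb EY\ge c/(b+\Lambda)$, which proves the bound in expectation. By the Chernoff bound, the mean of $R$ independent copies of $Y$ falls below $\mathbb EY/2$ with probability at most $\exp(-R\,\mathbb EY/8)$. This proves the bound for $\widehat Q_R$. ∎

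### A.2. Proof of Theorem 2

We first construct a smooth random partition of unity. We then prove (4) for a radial kernel built from it, and transfer the result to the NTK.

**Lemma A.2 (Smooth Partition of Unity).** *On every $\mathbb R^D$ there are random functions $\chi_\pi\ge0$, countably many, with $\sum_\pi\chi_\pi=1$ and the following properties, where $r=|\boldsymbol u-\boldsymbol u'|$.*

*(a) The expected number of $\pi$ with $\chi_\pi(\boldsymbol u)>0$ and $\chi_\pi(\boldsymbol u')>0$ is at most $3e^{-r^2/8}$.*

*(b) $\mathbb E\sum_\pi\chi_\pi(\boldsymbol u)\chi_\pi(\boldsymbol u')=\omega(r)$, where $\omega$ is continuous, does not depend on $D$, and satisfies $\omega(0)-\omega(r)\le3(r^2+r^4/4)$.*

*Proof.* Let $\pi=(\boldsymbol g,t)$ range over a Poisson process on $\mathbb R^D\times\mathbb R$ with intensity $\mathcal N(0,\mathbf I)(\mathrm d\boldsymbol g)\,e^{-t}\mathrm dt$. Define the scores
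$$s_\pi(\boldsymbol u)=t+\boldsymbol g^\top\boldsymbol u-|\boldsymbol u|^2/2 .$$
The map $(\boldsymbol g,t)\mapsto(\boldsymbol g-\boldsymbol v,\ t+\boldsymbol g^\top\boldsymbol v-|\boldsymbol v|^2/2)$ preserves the intensity and sends $s_\pi$ to $s_\pi(\cdot+\boldsymbol v)$. Orthogonal maps also preserve the intensity. So the law of the family of scores is invariant under isometries. In particular, $\Pr(\max_\pi s_\pi(\boldsymbol u)<x)=\exp(-e^{-x})$ for every $\boldsymbol u$.

Let $\chi_\pi(\boldsymbol u)=(s_\pi(\boldsymbol u)-\tau(\boldsymbol u))_+$, where the threshold $\tau(\boldsymbol u)$ makes the sum equal to one. If $\chi_\pi(\boldsymbol u)>0$, then $s_\pi(\boldsymbol u)$ is within 1 of the maximum score.

By invariance, take $\boldsymbol u'=0$. Put $Z=\boldsymbol g^\top\boldsymbol u-r^2/2\sim\mathcal N(-r^2/2,r^2)$. By the Mecke formula, the expected number in (a) is at most
$$\mathbb E\int e^{-t}\exp\big(-e^{-1-t-\min(0,Z)}\big)\mathrm dt=e\,\mathbb E\min(1,e^Z)\le e\,\mathbb Ee^{Z/2}\le3e^{-r^2/8}.$$

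For (b), consider the finitely many $\pi$ with $\chi_\pi(0)>0$ or $\chi_\pi(\boldsymbol u)>0$. On this index set, $\chi(0)$ and $\chi(\boldsymbol u)$ are the Euclidean projections of the two score vectors onto the probability simplex. Projections are 1-Lipschitz, so $\sum_\pi(\chi_\pi(\boldsymbol u)-\chi_\pi(0))^2$ is at most the sum of $(s_\pi(\boldsymbol u)-s_\pi(0))^2$ over this set.

The condition $\chi_\pi(0)>0$ depends only on the $t$-coordinates. By (a), these $\pi$ contribute at most $3\,\mathbb EZ^2=3(r^2+r^4/4)$ in expectation. By invariance, the same holds for those with $\chi_\pi(\boldsymbol u)>0$. Since $\mathbb E\sum_\pi(\chi_\pi(\boldsymbol u)-\chi_\pi(0))^2=2(\omega(0)-\omega(r))$, the bound follows, and so does continuity. Only the component of $\boldsymbol g$ along $\boldsymbol u$ enters $\omega(r)$, so $D$ plays no role. ∎

Define the radial kernel
$$\Phi(r)\triangleq\int_1^\infty\omega(Tr)\,\omega(2Tr)\,T^{-2}\,\mathrm dT .$$
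Schoenberg's theorem (1938) states that a continuous radial kernel that is positive semidefinite in every dimension is a mixture of Gaussians. Hence $\omega(r)\omega(2r)=\int e^{-vr^2}\mu(\mathrm dv)$ for a measure $\mu$ of mass at most one. By (a), $\mu$ has no atom at zero. By (b) and Fatou's lemma, $\int v\,\mathrm d\mu<\infty$. The substitution $s=vT^2$ turns $T^{-2}\mathrm dT$ into $\frac12\sqrt v\,s^{-3/2}\mathrm ds$, so
$$\Phi(r)=\int_0^\infty e^{-sr^2}\rho(s)\,\mathrm ds,\qquad0\le\rho(s)\le Cs^{-3/2},\qquad\int\rho\le1.\tag{10}$$

**Lemma A.3 (Comparison for the Radial Kernel).** *Let $\boldsymbol u_1,\dots,\boldsymbol u_m$ be distinct points with distances $r_{ij}$, and let $\boldsymbol\Phi=(\Phi(r_{ij}))$. Then $\boldsymbol\Phi$ is positive definite, and*
$$\boldsymbol z^\top\boldsymbol\Phi^{-1}\boldsymbol z\le C\Big(|\boldsymbol z|^2+\sum_{i<j}w_{ij}(z_i-z_j)^2\Big)\quad\text{for all }\boldsymbol z,$$
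*for symmetric weights with $0\le w_{ij}\le C/r_{ij}$ and $\sum_{j:\,r_{ij}\ge r}w_{ij}\le C\Lambda/r$ for all $i$ and $r>0$.*

*Proof.* At scale $T$, regard $\chi_\pi$ as the vector $(\chi_\pi(T\boldsymbol u_i))_i$, and let the cell $P_\pi$ be its support. We discard empty cells. Define
$$W_{ij}(T)=\mathbb E\sum_\pi\frac{\mathbb 1\{i,j\in P_\pi\}}{|P_\pi|},\qquad w_{ij}=\int_0^\infty W_{ij}(T)\,\mathrm dT\quad(i\ne j).$$
Lemma A.2(a) gives $W_{ij}(T)\le3e^{-T^2r_{ij}^2/8}$ and $\sum_jW_{ij}(T)\le3$. Hence $w_{ij}\le C/r_{ij}$, and
$$\sum_{j:\,r_{ij}\ge r}w_{ij}\le3\int_0^\infty\min\big(1,me^{-T^2r^2/8}\big)\,\mathrm dT\le C\Lambda/r .$$

Fix $T_0\in[1,2]$, and take independent partitions at the scales $T_n=2^nT_0$, $n\ge0$. At levels $n\ge1$, let $\bar z_\pi$ be the mean of $\boldsymbol z$ over $P_\pi$. At level 0, let $\bar z_\pi=0$. Summing over the cells of level $n$, set
$$\boldsymbol F_n=\sum_\pi\bar z_\pi\chi_\pi,\qquad V_n=\mathbb E\sum_\pi\sum_{i\in P_\pi}(z_i-\bar z_\pi)^2 .$$
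Then $\boldsymbol F_0=0$ and $V_0\le3|\boldsymbol z|^2$. For $n\ge1$, $V_n=\sum_{i<j}W_{ij}(T_n)(z_i-z_j)^2$. By convexity, $\mathbb E|\boldsymbol z-\boldsymbol F_n|^2\le V_n\to0$.

Let $\pi$ range over level $n$ and $\pi'$ over level $n+1$. Both families sum to one, so for any $\boldsymbol a\in\mathbb R^m$,
$$\boldsymbol a^\top(\boldsymbol F_{n+1}-\boldsymbol F_n)=\sum_{P_\pi\cap P_{\pi'}\ne\emptyset}(\bar z_{\pi'}-\bar z_\pi)\,\boldsymbol a^\top(\chi_\pi\circ\chi_{\pi'}).$$
By independence of the two levels,
$$\mathbb E\sum_{\pi,\pi'}\big(\boldsymbol a^\top(\chi_\pi\circ\chi_{\pi'})\big)^2=A(T_n),\qquad A(T)\triangleq\sum_{i,j}a_ia_j\,\omega(Tr_{ij})\,\omega(2Tr_{ij}).$$
Each sample lies in at most 3 cells of a level on average. Using independence again,
$$\mathbb E\sum_{P_\pi\cap P_{\pi'}\ne\emptyset}(\bar z_{\pi'}-\bar z_\pi)^2\le2\,\mathbb E\sum_i\sum_{P_\pi,P_{\pi'}\ni i}\big[(z_i-\bar z_\pi)^2+(z_i-\bar z_{\pi'})^2\big]\le6(V_n+V_{n+1}).$$
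Telescoping and the Cauchy–Schwarz inequality now give
$$|\boldsymbol a^\top\boldsymbol z|\le C\Big(\sum_nT_nV_n\Big)^{1/2}\Big(\sum_nA(T_n)/T_n\Big)^{1/2}.$$
Integrate over $T_0\in[1,2]$ against $\mathrm dT_0/T_0$, and apply Cauchy–Schwarz once more. The sums over $n$ become integrals over $[1,\infty)$ against $\mathrm dT/T$, so
$$(\boldsymbol a^\top\boldsymbol z)^2\le C\Big(|\boldsymbol z|^2+\sum_{i<j}w_{ij}(z_i-z_j)^2\Big)\,\boldsymbol a^\top\boldsymbol\Phi\boldsymbol a .$$
Taking $\boldsymbol z=\boldsymbol a$ shows that $\boldsymbol\Phi$ is positive definite. Taking $\boldsymbol a=\boldsymbol\Phi^{-1}\boldsymbol z$ gives the bound. ∎

We now prove Theorem 2. If $\zeta>1$, then $Q(\boldsymbol z)\le|\boldsymbol z|^2/\zeta$ and we may take $w_{ij}=0$. So assume $\zeta\le1$.

**Step 1: Elementary bounds.** The functions $\varphi_0,\varphi_1,\Sigma_q$ and $k_L$ are power series with nonnegative coefficients summing to one. By the Schur product theorem, such series map correlation matrices entrywise to correlation matrices.

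We have $\varphi_0(t)(1-t)\le1-\varphi_1(t)\le1-t$. By induction,
$$(1-\theta/\pi)^{q-1}(1-\cos\theta)\le1-\Sigma_q(\cos\theta)\le1-\cos\theta .$$
Since $\Sigma_q$ is increasing, it follows that
$$1-\Sigma_q(\cos\theta)\ge c\min(\theta,1/L)^2\quad\text{for }q\le L.\tag{11}$$
It also follows that $1-\varphi_0(\Sigma_q(\cos\theta))\le\theta/\pi$. Write $k_L(t)=\sum_na_nt^n$. Then
$$1-k_L(\cos\theta)\le CL\theta,\qquad\sum_{n\ge J}a_n\le CL/\sqrt J\quad(J\ge1).\tag{12}$$
The first bound comes from (2) and the inequality $1-xy\le(1-x)+(1-y)$ on $[-1,1]^2$. The second follows from the first at $\cos\theta=1-1/J$.

**Step 2: The NTK dominates copies of $\Phi$.** Write $\varphi_0(t)=\frac12+\sum_{n\ge0}\beta_nt^{2n+1}$, where $\beta_n=\binom{2n}{n}/(\pi4^n(2n+1))$. For $n\ge1$ we have $cn^{-3/2}\le\beta_n\le n^{-3/2}/10$. Let $N=L^2$. Let $\varphi^{\rm hi}$ be the sum of the terms with $n\ge N$, and let $\varphi^{\rm lo}=\varphi_0-\varphi^{\rm hi}$. Then $\varphi^{\rm hi}(1)\le0.3/L$, so $\varphi^{\rm lo}(1)^L\ge0.7$. Also $(\varphi^{\rm lo})'(1)\le CL$.

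Call $(h,q)$ *admissible* if $1\le h\le q\le L-1$, with $q\ge2$ unless $L=2$. There are at least $L^2/5$ admissible pairs. Fix one, and let $t_{ij}=\Sigma_q(\cos\theta_{ij})$. These numbers are nonnegative, because $\varphi_1\ge0$ if $q\ge2$ and by Assumption 1 if $L=2$. Since $(t_{ij}^2)$ is a correlation matrix, there are points $\boldsymbol u_i$ with $r_{ij}^2=N(1-t_{ij}^2)$. By (11), $r_{ij}\ge c\min(1,L\theta_{ij})$.

By (10),
$$\Phi\big(\sqrt{N(1-t^2)}\big)=\sum_{n\ge0}\gamma_nt^{2n},\qquad\gamma_n=\int e^{-Ns}\frac{(Ns)^n}{n!}\rho(s)\,\mathrm ds .$$
Here $\sum_n\gamma_n\le1$, and $\gamma_n\le CL\,\Gamma(n-\frac12)/n!\le CLn^{-3/2}$ for $n\ge1$. Multiply this series by $\psi(t)=\frac1N\sum_{n=N}^{2N-1}t^{2n+1}$. The coefficient of $t^{2n+1}$ in the product is zero for $n<N$, at most $1/N$ for $N\le n<4N$, and at most $CLn^{-3/2}$ for $n\ge4N$. The product is therefore coefficientwise at most $CL\varphi^{\rm hi}$, which gives
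$$\big(\varphi^{\rm hi}(t_{ij})\big)\succeq\frac cL\,\big(\Phi(r_{ij})\psi(t_{ij})\big).\tag{13}$$

Define the correlation matrix $\mathbf H$ by
$$H_{ij}=\psi(t_{ij})\,\Sigma_h(\cos\theta_{ij})\prod_{h\le q'<L,\ q'\ne q}\frac{\varphi^{\rm lo}(\Sigma_{q'}(\cos\theta_{ij}))}{\varphi^{\rm lo}(1)} .$$
As a function of $\cos\theta_{ij}$, this is a power series with nonnegative coefficients summing to one, whose derivative at 1 is at most $CL^2$. Hence $0\le1-H_{ij}\le Cd_{ij}^2$.

To include the ridge, let $\widetilde{\boldsymbol\Phi}$ be the matrix of Lemma A.3 for the points $(\boldsymbol u_i,\zeta\boldsymbol e_i)$, where $\boldsymbol e_i$ is the $i$-th basis vector. Their distances are $(r_{ij}^2+2\zeta^2)^{1/2}\ge c\,d_{ij}$. By (10),
$$\widetilde{\boldsymbol\Phi}=\int\Big[e^{-2s\zeta^2}\big(e^{-sr_{ij}^2}\big)_{ij}+\big(1-e^{-2s\zeta^2}\big)\mathbf I\Big]\rho(s)\,\mathrm ds\preceq\big(\Phi(r_{ij})\big)+C\zeta\mathbf I .$$

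Now expand each product in (2) using $\varphi_0=\varphi^{\rm lo}+\varphi^{\rm hi}$. Every resulting term is positive semidefinite. Keep only the terms with exactly one factor $\varphi^{\rm hi}$, at an admissible position. Then (13) and $\mathbf I\circ\mathbf H=\mathbf I$ give
$$\boldsymbol\Theta\succeq c\operatorname*{avg}_{(h,q)}\ \widetilde{\boldsymbol\Phi}\circ\mathbf H .\tag{14}$$
In particular, $\boldsymbol\Theta$ is positive definite.

**Step 3: Proof of (4) and (5).** The matrix
$$\begin{pmatrix}\widetilde{\boldsymbol\Phi}&\mathbf I\\ \mathbf I&\widetilde{\boldsymbol\Phi}^{-1}\end{pmatrix}\circ\begin{pmatrix}\mathbf H&\mathbf H\\ \mathbf H&\mathbf H\end{pmatrix}$$
is positive semidefinite. Average it over $(h,q)$ and take the Schur complement, a standard argument (cf. Choi, 1974). With (14), this gives $\boldsymbol\Theta^{-1}\preceq C\operatorname{avg}\widetilde{\boldsymbol\Phi}^{-1}\circ\mathbf H$.

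Let $w_{ij}$ be the average over $(h,q)$ of the weights that Lemma A.3 assigns to $\widetilde{\boldsymbol\Phi}$. Then
$$w_{ij}\le C/d_{ij},\qquad\sum_{j\ne i:\ d_{ij}\ge r}w_{ij}\le C\Lambda/r\quad(r>0).\tag{15}$$
Entrywise multiplication by $\mathbf H$ preserves the Loewner order. It fixes $|\boldsymbol z|^2$ and turns $(z_i-z_j)^2$ into $(z_i-z_j)^2+2(1-H_{ij})z_iz_j$. So Lemma A.3 gives
$$Q(\boldsymbol z)\le C\Big(|\boldsymbol z|^2+\sum_{i<j}w_{ij}(z_i-z_j)^2+\sum_iz_i^2\sum_{j\ne i}w_{ij}d_{ij}^2\Big).$$
Since $d_{ij}\le2$, (15) gives $\sum_{j\ne i}w_{ij}d_{ij}^2\le\int_0^22r\,(C\Lambda/r)\,\mathrm dr\le C\Lambda$. This proves (4).

Taking $\boldsymbol a=\boldsymbol e_i-\boldsymbol e_j$ in (3) and using (12), we get $(z_i-z_j)^2\le Cd_{ij}Q(\boldsymbol z)$. With (15), this proves (5).

**Step 4: Proof of (6).** Fix $i$. The indices $j$ with $L\theta_{ij}\ge1$ have total weight at most $C\Lambda$ by (15), so they contribute at most $C\Lambda Q(\boldsymbol z)$. It remains to treat $j\ne i$ with $L\theta_{ij}<1$, for which $L\theta_{ij}\le d_{ij}$.

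Split $\boldsymbol\Theta-a_0\mathbf 1\mathbf 1^\top$ into positive semidefinite pieces $\boldsymbol\Theta^{(v)}$. For $v\ge0$, the piece $\boldsymbol\Theta^{(v)}$ collects the terms of $k_L$ of degrees $4^v\le n<4^{v+1}$, and we set $\lambda_v=L2^{-v}$. If $\zeta>0$, then $\zeta\mathbf I$ is one more piece, with $\lambda_v=\zeta$. Let $\vartheta(x)=\min(x,1/x)^{1/2}$. By (12), the inequality $1-\cos^n\theta\le n\theta^2$, and $d_{ij}\ge\zeta$, every piece satisfies
$$(\boldsymbol e_i-\boldsymbol e_j)^\top\boldsymbol\Theta^{(v)}(\boldsymbol e_i-\boldsymbol e_j)\le C\min(\lambda_v,d_{ij}^2/\lambda_v)=Cd_{ij}\,\vartheta(d_{ij}/\lambda_v)^2 .$$

Let $\boldsymbol a=\boldsymbol\Theta^{-1}\boldsymbol z$ and $E_v=\boldsymbol a^\top\boldsymbol\Theta^{(v)}\boldsymbol a$, so that $\sum_vE_v\le Q(\boldsymbol z)$. We have $z_i-z_j=\sum_v(\boldsymbol e_i-\boldsymbol e_j)^\top\boldsymbol\Theta^{(v)}\boldsymbol a$ and $\sum_v\vartheta(d_{ij}/\lambda_v)\le C$. Two applications of Cauchy–Schwarz give
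$$(z_i-z_j)^2\le Cd_{ij}\Big(\sum_v\sqrt{E_v}\,\vartheta(d_{ij}/\lambda_v)\Big)^2\le Cd_{ij}\sum_vE_v\,\vartheta(d_{ij}/\lambda_v).$$
By (15), the sum of $w_{ij}d_{ij}$ over any dyadic range of $d_{ij}$ is at most $C\Lambda$. Hence $\sum_jw_{ij}d_{ij}\vartheta(d_{ij}/\lambda)\le C\Lambda$ for every $\lambda>0$. Summing over $v$ proves (6). ∎

### A.3. Proof of Proposition 1

(i) Place the inputs at angles $\theta,2\theta,\dots,m\theta$ on a great circle, take $\boldsymbol y=\mathbf 1$, and let $\theta\to0$. By (3), every block has $Q_B\ge1$. By (12), the vector $\mathbf 1-\boldsymbol\Theta\boldsymbol e_1$ has entries $O(\theta)$, and $w_{ij}=O(1/\theta)$. So (4) gives $Q(\mathbf 1-\boldsymbol\Theta\boldsymbol e_1)=O(\theta)$. Since $Q(\boldsymbol\Theta\boldsymbol e_1)=1$, the triangle inequality gives $Q(\mathbf 1)\to1$, while $\widehat Q\ge b$.

(ii) Fix distinct inputs $\boldsymbol x_2,\dots,\boldsymbol x_m$ on a short arc, take $\boldsymbol y=\boldsymbol e_1$, and let $\boldsymbol x_1\to\boldsymbol x_2$. Then $Q\to\infty$ by (3). A block that does not contain both 1 and 2 has a positive definite limiting matrix, so its $Q_B$ stays bounded. Hence $\widehat Q=o(Q)$ when the two samples are separated, and $\widehat Q\le(1+o(1))Q$ otherwise.

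The two samples share a block with probability $(l-1)/(m-1)<1/b$, which gives $\mathbb E\widehat Q\le Q/b$ once they are close enough. All $R$ permutations separate them with probability at least $(1-1/b)^R\ge e^{-2R/b}$. ∎

### A.4. Proof of Proposition 2

For bounded $m$, the claim follows from Proposition 1(ii), so let $m$ be large. By (2), $k_2(t)$ is $t/2$ plus an even function, and its coefficient $a_2$ is positive. Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k_2$ on the closed unit ball, and write $k_{\boldsymbol x}=k_2(\boldsymbol x^\top\cdot)$.

**The dataset.** Let $n=2\lceil\log m\rceil$, $M=\lfloor m^{1/4}\rfloor$, $\tau=\sqrt{1/7}$ and $\sigma=\sqrt{6/7}$. Let $\boldsymbol v_1,\dots,\boldsymbol v_n$ be unit vectors forming a regular simplex centered at the origin. Let $\boldsymbol o,\boldsymbol u_0$ be orthonormal vectors orthogonal to all of them. With $\varepsilon_i=(-1)^i$, define for $i\le n$
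$$\boldsymbol u_i=(\boldsymbol u_0+\varepsilon_i\boldsymbol v_i)/\sqrt2,\qquad\boldsymbol x_i=-\tau\boldsymbol o+\sigma\boldsymbol u_i,\qquad\boldsymbol p_i(s)=\tau\boldsymbol o+\sigma s\,\boldsymbol u_i .$$
The *centers* $\boldsymbol x_1,\dots,\boldsymbol x_n$ have labels $y_i=(1+\varepsilon_i)/2$. Note that $\sum_i\varepsilon_i\boldsymbol x_i=0$ and $\boldsymbol p_i(-1)=-\boldsymbol x_i$.

Every other sample has label 0 and has the form $\boldsymbol p_i(s)+\sigma\sqrt{1-s^2}\,\boldsymbol o'$, where $s\in I\triangleq[\frac12,\frac34]$. Here $\boldsymbol o'$ is a new unit vector for each sample, orthogonal to all previous vectors. Divide $I$ into $M$ equal intervals. For each $i$ and each of the $M$ midpoints $s$, include $M^2$ such samples. Add further samples of this form until there are $m$ in total.

For $i\ne j$, we have $\boldsymbol u_i^\top\boldsymbol u_j=\frac12\big(1-\frac{\varepsilon_i\varepsilon_j}{n-1}\big)\ge\frac13$. So every inner product between samples is at least $-\tau^2+\sigma^2/6=0$, and Assumption 1 holds.

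**Upper bound on $\widehat Q$.** Suppose that a block $B$ contains $n_B\le3n/4$ centers. The Gram matrix of the corresponding $\boldsymbol v_i$ is at least $\mathbf I/4$. So some $\boldsymbol w$ in their span has $|\boldsymbol w|^2\le Cn_B$ and $\boldsymbol w^\top\boldsymbol x_i=y_i$ at these centers. The function
$$\boldsymbol x\mapsto\tfrac12(\boldsymbol w^\top\boldsymbol x)(1-\boldsymbol o^\top\boldsymbol x/\tau)$$
then fits all labels in $B$, and its norm is at most $C|\boldsymbol w|$ because $a_1,a_2>0$. Hence $Q_B\le Cn_B$.

The count $n_B$ is hypergeometric, with mean at most $n/2$ and variance at most $n/b$. By Chebyshev's inequality, it exceeds $3n/4$ with probability at most $16/(bn)$. In that case we use $Q_B\le Q$. Summing over the blocks,
$$\mathbb E\widehat Q\le Cn+16Q/n.\tag{16}$$

**Lower bound on $Q$.** Let $f$ be the minimum-norm interpolant of the whole dataset, so that $\|f\|^2=Q$. Define
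$$\phi(s)=\frac1{\sqrt{nQ}}\sum_{i\le n}\varepsilon_if(\boldsymbol p_i(s)),\qquad s\in[-1,1].$$
The odd part of $f$ is linear and $\sum_i\varepsilon_i\boldsymbol x_i=0$. So $\sum_i\varepsilon_if(-\boldsymbol x_i)=\sum_i\varepsilon_iy_i=n/2$, and
$$\Delta\triangleq\phi(-1)=\tfrac12\sqrt{n/Q}.$$
We bound $\Delta$ by analytic continuation from $I$.

Write $k_2(\tau^2+\sigma^2t)=\sum_ja'_jt^j$. These coefficients are nonnegative and sum to one. As in (12), $\sum_{j\ge J}a'_j\le C/\sqrt J$. We have
$$\Big\langle\sum_i\varepsilon_ik_{\boldsymbol p_i(s)},\sum_i\varepsilon_ik_{\boldsymbol p_i(s')}\Big\rangle=\sum_ja'_j\,(ss')^j\sum_{i,i'}\varepsilon_i\varepsilon_{i'}(\boldsymbol u_i^\top\boldsymbol u_{i'})^j .$$
The inner sum is a squared norm, so it is nonnegative. It is at most $n$, because among $i\ne i'$ the pairs of opposite sign are more numerous and have the larger inner product. Thus $\phi$ lies in the unit ball of the space with reproducing kernel $\sum_ja'_j(ss')^j$. That is, $\phi(s)=\sum_j\phi_j\sqrt{a'_j}\,s^j$ with $\sum_j\phi_j^2\le1$.

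This series extends $\phi$ to a holomorphic function on the unit disc, continuous up to the boundary. By Cauchy–Schwarz,
$$|\phi(s)|\le1,\qquad|\phi(s)-\Delta|^2\le\sum_ja'_j\min(2,j|s+1|)^2\le C|s+1|^{1/2}.\tag{17}$$

Next, $\phi$ is small on $I$. For a sample $\boldsymbol x$ built on $\boldsymbol p_i(s)$, we have $f(\boldsymbol p_i(s))=\langle f,k_{\boldsymbol p_i(s)}-k_{\boldsymbol x}\rangle$. The vectors $k_{\boldsymbol p_i(s)}-k_{\boldsymbol x}$ have norm at most one. They are orthogonal for different samples, because the four kernel values in their inner product coincide. Bessel's inequality gives $M^2\sum_if(\boldsymbol p_i(s))^2\le Q$ at each midpoint $s$, so $|\phi(s)|\le1/M$ there. Cauchy's estimate gives $|\phi'|\le4$ on $I$, so $|\phi|\le2/M$ on all of $I$.

Let $\Psi(s)=\phi(s)/(\Delta^4+1+s)^{1/4}$. On the disc, $|\Delta^4+1+s|\ge\max(\Delta^4,|1+s|)$. By (17), there is an absolute constant $C_1\ge2$ with $|\Psi|\le C_1$ on the disc and $|\Psi|\le C_1/M$ on $I$.

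Let $U$ be the harmonic function on the disc minus $I$ that equals 1 on $I$ and 0 on the unit circle. The maximum principle for $\log|\Psi|$ gives $|\Psi(s)|\le C_1M^{-U(s)}$. Harnack's inequality in the disc $|s+\frac12|<\frac12$ gives $U(-1+x)\ge cx$ for $0<x\le\frac12$.

Take $x=c_1\Delta^4$, where $c_1\le\frac12$ is an absolute constant so small that (17) gives $|\phi(-1+x)|\ge\Delta/2$. Then
$$\tfrac14\le|\Psi(-1+x)|\le C_1M^{-cc_1\Delta^4},$$
so $\Delta^4\le C/\log M$. This says that $Q\ge cn\sqrt{\log m}$. Since also $n\ge\sqrt{\log m}$, (16) gives $\mathbb E\widehat Q\le CQ/\sqrt{\log m}$. ∎

### A.5. Proof of Proposition 3

Choose unit vectors $\boldsymbol v_1,\dots,\boldsymbol v_m\in\mathbb R^{m-2}$ such that any $m-1$ of them are affinely independent. There is then a vector $\boldsymbol\alpha$ with no zero entry such that $\sum_i\alpha_i=0$ and $\sum_i\alpha_i\boldsymbol v_i=0$. Let $\boldsymbol x_i=(\sqrt{1-r^2},\,r\boldsymbol v_i)$ and $\boldsymbol y=\boldsymbol e_1$, and let $r\to0$.

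Since $k$ is differentiable at 1 from the left,
$$\Theta_{ij}=k(1)-k'(1)\,r^2(1-\boldsymbol v_i^\top\boldsymbol v_j)+o(r^2).$$
Hence $\boldsymbol\alpha^\top\boldsymbol\Theta\boldsymbol\alpha=o(r^2)$, and (3) gives $r^2Q\to\infty$.

For a proper subset $B$ and $r^2\le\frac12$, we have
$$\boldsymbol\Theta_{BB}\succeq a_1(\boldsymbol x_i^\top\boldsymbol x_j)_{i,j\in B}\succeq a_1r^2\,(1+\boldsymbol v_i^\top\boldsymbol v_j)_{i,j\in B}.$$
The matrix $(1+\boldsymbol v_i^\top\boldsymbol v_j)_{i,j\in B}$ does not depend on $r$, and it is positive definite by affine independence. So $r^2\widehat Q$ stays bounded for every permutation, and $\widehat Q/Q\to0$. ∎
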